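\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\E}{\mathbb E}

\title{Near-Optimal Regret for Information Asymmetric\\ Contextual Bandits with Adversarial Contexts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In an information asymmetric contextual bandit, $m$ players with $K$ actions each choose a joint action, whose mean reward is linear in a $d$-dimensional context. In the hardest version, each player sees a private noisy reward and none of the other players' actions. Chang and Lu stated a regret bound of order $mK^{2m}\sqrt T\log T$ for random contexts with a bounded density, and asked whether the dependence on the number of joint actions is necessary. We show that it is not. Our algorithm \texttt{LinUCB-Vote} uses a random seed agreed on before play and has regret $d\sqrt T\,\mathrm{polylog}(mdT)$ on every fixed sequence of contexts. This is minimax optimal up to logarithmic factors for every $m$ when $K\ge2^d$. Under the assumptions of Chang and Lu no seed is needed, and the regret is polylogarithmic in $T$.
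\end{abstract}

\section{Introduction}

In a linear contextual bandit, a learner sees one vector in $\mathbb R^d$ for each action, picks an action, and receives a noisy linear function of its vector. The best possible regret over $T$ rounds is $\widetilde\Theta(d\sqrt T)$, and the upper bound requires nothing of the number of actions or of the origin of the contexts \cite{aps,ls}.

Chang and Lu \cite{cl} introduced a cooperative version in which each of $m$ players controls one coordinate of the action and no messages can be exchanged. When the players receive independent rewards, their main theorems state the bound $O(mK^{2m}L^d\sqrt T\log T)$, where $L$ bounds the norm of a context. This falls short of the single-player theory in three respects:
\begin{enumerate}[label=(\arabic*)]
\item The bound is exponential in the number of players.
\item The contexts must be random with a bounded density. It is argued informally in \cite{cl} that adversarial contexts force linear regret.
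\item The bound is far from the known lower bounds, and is the same whether or not actions are observed.
\end{enumerate}

\paragraph{Our Contribution}
Our main result, Theorem~\ref{thm:main}, addresses all three. With independent rewards and hidden actions, we obtain regret $\widetilde O(d\sqrt T)$ against an oblivious adversary, using a shared random seed. The bound does not involve $K$, and $m$ enters only through a logarithm. For the random contexts of \cite{cl} we remove the seed and improve $\sqrt T\log T$ to a power of $\log T$ (Theorem~\ref{thm:iid}). Two routine propositions complete the picture. For large $K$ and $T$, the minimax regret is $\widetilde\Theta(d\sqrt T)$ with hidden actions and $\widetilde\Theta(d\sqrt{T/m})$ with observed actions.

\paragraph{Related Works}
The asymmetric feedback models were first studied without contexts \cite{cjj,cl23}. For Lipschitz rewards, \cite{pzc} pools data through observed actions, and rounds estimates with a shared random offset when actions are hidden. We know of no improvement on \cite{cl} for linear contexts. Replicable bandit algorithms \cite{esf,db} also make independent runs agree. Their regret grows polynomially in the inverse probability of disagreement, so using them as black boxes does not give a $\sqrt T$ rate here.

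In collision models, players can signal through their rewards \cite{bp,sxsy} or coordinate through shared randomness \cite{bbs}. The work closest to ours in technique is that of Gan \cite{gan}, who obtains $\widetilde O(m^{3/2}\sqrt{KT})$ regret for adversarial collision bandits without collision information or a shared seed. That paper already measures the delay of a message by the reward at stake, and infers delivery from the amount of reward that has passed. Both principles appear below. Its channel relies on collisions giving reward zero, whereas in our model the effect of every action is unknown and some players may have no effect at all.

We also borrow several tools. Rarely updated LinUCB is from \cite{aps}, and its distributed form is from \cite{whcw}. Repeated voting against a common random threshold is Rabin's idea \cite{rabin}. Our decoder uses optimal design \cite{kw} and the usual unbiased estimator for adversarial linear bandits \cite[Chapter 27]{ls}. Transmitting only large singular directions is familiar from matrix sketching \cite{gpl}. Theorem~\ref{thm:iid} uses a margin argument in the style of \cite{gz} and two-source extraction \cite{cg}.

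\section{Preliminary}

Each player $i\in[m]$ has $K\ge2$ actions, and $\mathcal A=[K]^m$ is the set of joint actions. In round $t\in[T]$ all players see contexts $x_{t,a}\in\mathbb R^d$, $a\in\mathcal A$, and simultaneously choose their coordinates of $a_t$. Player $i$ then observes
\[
r_t^i=\ip{x_{t,a_t}}{\theta}+\eta^i_{t,a_t}.
\]
The variables $\eta^i_{t,a}$ are independent, centered and $1$-sub-Gaussian. Their laws may depend on $(t,a)$ but not on $i$, so the players receive i.i.d.\ copies of the reward. We assume $\|x_{t,a}\|\le1$ and $\|\theta\|\le1$. General norm bounds $L$ and $S$ multiply our regret bounds by $\max(1,LS)$.

Unless stated otherwise, the contexts are arbitrary but fixed before play. The players know $m,K,d,T$ and agree beforehand on a strategy. As in \cite{pzc,bbs}, it may include a random seed independent of the instance. We call a draw from this seed \emph{public}. Ties are broken by a fixed common rule. We keep the problem names of \cite{cl}; their Problem A, with a common reward, reduces to one player.

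\medskip\noindent\textbf{Problem B:} Each player observes $a_t$ and its own reward.

\noindent\textbf{Problem C:} Each player observes its own reward and no other player's action.
\medskip

A strategy for Problem C also works for Problem B. Define
\[
\Delta_t=\max_a\ip{x_{t,a}-x_{t,a_t}}{\theta},\qquad R_T=\E\sum_{t=1}^T\Delta_t .
\]
Let $Z_t=\{x_{t,a}-x_{t,a'}:a,a'\in\mathcal A\}$ and $g_t(\phi)=\max_{z\in Z_t}\ip z\phi$. The \emph{range} of round $t$ is $g_t=g_t(\theta)$. Whatever the players do, $\Delta_t\le g_t\le2$. Given $\delta\in(0,1]$, put
\[
\Lambda=\lceil C_0\log(2mdT/\delta)\rceil ,
\]
where $C_0$ is a sufficiently large absolute constant. We write $\|x\|_V^2=x^\top Vx$.

\subsection{Challenges with Adversarial Contexts}

Players with slightly different estimates may aim at different good joint actions, and the resulting mixture may be bad. This is the obstruction described in \cite{cl}. We avoid it by making the estimates exactly equal, through votes that the players read from their rewards. Rounds of small range carry little information, but they also cost little. Three difficulties remain.

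First, the players have no agreed pair of actions with different rewards. We use a random pair, at which point agreeing on one bit consumes $\widetilde O(d)$ units of $\sum_tg_t^2$. Second, at this price we can afford only $\widetilde O(d)$ bits in total, while sending a full vector at each update of LinUCB takes $\widetilde O(d^2)$. We therefore update only the directions in which much has been learned. Third, the length of a vote depends on $\theta$, yet everyone must stop voting in the same round. We use a stopping rule that can hold for one player only if all players are evaluating it on identical inputs.

\section{Main Results}

\subsection{LinUCB in Epochs}

Each round has a \emph{nominal} joint action, whose context we denote by $x_t$. Rounds are grouped into epochs. For $t$ in epoch $n$, let
\[
V_n=I+\sum_{u\text{ before epoch }n}x_ux_u^\top,\qquad \rho_t=\|x_t\|_{V_n^{-1}}\le1 .
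\]
An epoch ends once the sum of $\rho_t^2$ over its rounds reaches $1$. Since $\det(I+A)\ge1+\operatorname{tr}A$ for $A\succeq0$, each completed epoch at least doubles the determinant, which never exceeds $(1+T)^d$. Hence
\begin{equation}\label{eq:epochs}
\sum_{t\in\text{epoch }n}\rho_t^2\le2,\qquad V_{n+1}\preceq3V_n,\qquad\text{and there are at most $d\Lambda$ epochs.}
\end{equation}
Given an estimate $\bar\theta$ and a radius $\beta$, the \emph{LinUCB action} maximizes $\ip{x_{t,a}}{\bar\theta}+\beta\|x_{t,a}\|_{V_n^{-1}}$. Suppose it is the nominal action and is played, and that $\|\bar\theta-\theta\|_{V_n}\le\beta$. Then
\begin{equation}\label{eq:ucb}
\Delta_t\le\ip{x_t}{\bar\theta-\theta}+\beta\rho_t\le2\beta\rho_t .
\end{equation}

\subsection{Asymmetry in Rewards}

When actions are visible, the players can spell out their statistics in binary after each epoch and average them. This combines ideas from \cite{bp,whcw}, and serves as a benchmark.

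\begin{proposition}\label{prop:B}
In Problem B a deterministic strategy has $R_T=O(d\Lambda\sqrt{T/m}+d^2\Lambda^2)$, where $\delta=1/T$.
\end{proposition}

\subsection{Asymmetry in Both Rewards and Actions}

Algorithm~\ref{alg} alternates between \emph{play rounds}, which follow LinUCB with a common estimate $\bar\theta$, and \emph{talk rounds}, in which the players agree on the next estimate. A maximal run of talk rounds is a \emph{phase}. A phase begins at the start of an epoch and may span many epochs. The parameters are
\[
p=\frac1{2\Lambda^2+\Lambda},\qquad\varepsilon=\frac p{4\Lambda},\qquad\beta=210\sqrt d\,\Lambda^4,\qquad D=30\beta\sqrt\Lambda .
\]

\begin{algorithm}[ht]
\caption{\texttt{LinUCB-Vote}, as run by player $i$}\label{alg}
\begin{algorithmic}[1]
\STATE $\bar\theta\leftarrow0$. No query is pending.
\FOR{$t=1,\dots,T$}
\STATE If an epoch has just ended, issue new queries and mark them pending.
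\STATE If queries are pending and the stopping rule holds, set $\bar\theta\leftarrow\bar\theta^i$ and unmark all of them.
\STATE Observe the contexts.
\STATE If no query is pending (play round), the nominal action is the LinUCB action.
\STATE Otherwise (talk round), the nominal action maximizes $\|x_{t,a}\|_{V_n^{-1}}$.
\STATE Draw the public label of the round.
\STATE If the round is assigned to a pending query, send a vote. Otherwise play coordinate $i$ of the nominal action.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\paragraph{Labels.}
There are $\Lambda$ \emph{data} labels $s\in\{0,\dots,\Lambda-1\}$. For each $(\ell,c)\in[\Lambda]^2$ there are also a \emph{training} label and a \emph{signal} label; we call $\ell$ the stage and $c$ the copy. Each round receives an independent uniform label, so each label has probability $p$. The matrix $V_n$ counts all nominal contexts, played or not.

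\paragraph{Queries.}
A \emph{block of level $s$} consists of the epochs $k2^s+1,\dots,(k+1)2^s$ for some integer $k\ge0$. At the start of epoch $n\ge2$, do the following for each block that has just ended. If the block has level $s$, let $X$ have rows $x_t^\top$, for the rounds $t$ of the block with data label $s$. Take a singular value decomposition of $XV_n^{-1/2}$. For each left singular vector $\omega$ with squared singular value at least $\varepsilon$, issue the \emph{query} $v=X^\top\omega$. Player $i$'s \emph{reading} of it is $\sum_t\omega_tr_t^i$, an estimate of $\ip v\theta$. At the start of every epoch $n\ge2$, also issue a dummy query $v=0$ with reading $0$.

Number the queries $v_1,v_2,\dots$ in order of issue. Query $j$ is issued at the start of round $t_j$, and $J_t=\#\{j:t_j\le t\}$. By \eqref{eq:epochs}, $\|XV_n^{-1/2}\|_F^2\le2^{s+1}$, so a block of level $s$ issues at most $2^{s+1}/\varepsilon$ queries. Thus
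\begin{equation}\label{eq:J}
J_T\le d\Lambda+\Lambda\cdot2d\Lambda/\varepsilon\le25d\Lambda^5,\qquad\text{and}\qquad\sum_{k\le25d\Lambda^5}\frac1k\le\Lambda .
\end{equation}

\paragraph{Votes.}
Give the grid point $5\sqrt\Lambda\,k$, $k\in\mathbb Z$, the color $(-1)^k$. For each query, a player forms votes $b_1,\dots,b_{\Lambda+1}\in\{\pm1\}$. The vote $b_1$ is the color of the grid point nearest to its reading. Later votes come from the detectors below. Once it has all of them, its \emph{answer} is the point of color $b_{\Lambda+1}$ nearest to its reading.

For $j\le J_t$ put $q_{t,j}=1/(J_t-j+1)$. A talk round with a signal label is publicly \emph{assigned} to query $j$ with probability $q_{t,j}/\Lambda$, and to no query with the remaining probability. This is possible by \eqref{eq:J}. If $j$ is pending, the players publicly draw a pair of joint actions $(a_t^{+1},a_t^{-1})\sim\pi_t$. Each plays its coordinate of $a_t^{b}$, where $b$ is its vote $b_\ell$ on query $j$ and $\ell$ is the stage of the label. A player that does not yet have this vote uses $b=+1$.

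To define $\pi_t$, write $\zeta_t=x_{t,a_t^{+1}}-x_{t,a_t^{-1}}$ and $\Sigma_t=\E_{\pi_t}\zeta_t\zeta_t^\top$. The Kiefer--Wolfowitz theorem \cite{kw}, applied in the span of $Z_t$, gives a distribution such that
\begin{equation}\label{eq:kw}
z\in\operatorname{range}\Sigma_t\quad\text{and}\quad z^\top\Sigma_t^\dagger z\le d\qquad\text{for all }z\in Z_t ,
\end{equation}
where $\dagger$ denotes the pseudoinverse. We make $\pi_t$ invariant under swapping the two actions, which leaves $\Sigma_t$ unchanged.

\paragraph{Detectors.}
Suppose the current phase began with epoch $n_0$, and let
\[
\Theta=\{\phi:\|\phi\|\le1,\ \|\phi-\bar\theta\|_{V_{n_0}}\le2\beta\}.
\]
Player $i$ does the following for each $(\ell,c)$; we suppress these three indices. In epoch $n$, let $\hat\theta$ minimize $\sum_u(r_u^i-\ip{x_u}\phi)^2$ over $\phi\in\Theta$. The sum runs over the rounds \emph{of this phase} that precede epoch $n$ and have training label $(\ell,c)$. For $t$ in epoch $n$, set
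\[
z_t\in\arg\max_{z\in Z_t}\ip z{\hat\theta},\qquad\gamma_t=\max\{0,\ g_t(\hat\theta)-10\beta\rho_t\}\in[0,2].
\]
For each pending query $j$, the player runs a \emph{detector} with clock
\[
\hat\kappa_j(t)=\Big(\sum_{t_j\le u<t}q_{u,j}\gamma_u^2\Big)^{1/2}.
\]
Its \emph{window} is the set of rounds with $(2\ell-1)D\le\hat\kappa_j(t)<2\ell D$. The detector \emph{closes} at the start of the first round with $\hat\kappa_j(t)\ge2\ell D$. It then outputs $+1$ if
\begin{equation}\label{eq:Y}
Y=\sum_t\gamma_t\,(z_t^\top\Sigma_t^\dagger\zeta_t)\,r_t^i
\end{equation}
is positive, and $-1$ otherwise. The sum is over the rounds of the window that have signal label $(\ell,c)$ and are assigned to $j$.

When query $j$ is issued, the players publicly draw independent uniform thresholds $\tau_{j,\ell}\in\{\pm1/3\}$, $\ell\in[\Lambda]$. Once a player's $\Lambda$ detectors of stage $\ell$ for query $j$ have closed, it sets $b_{\ell+1}=+1$ if their average output exceeds $\tau_{j,\ell}$, and $b_{\ell+1}=-1$ otherwise.

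\paragraph{Stopping rule.}
Define
\[
\kappa_j(t;\phi)=\Big(\sum_{t_j\le u<t}q_{u,j}\,g_u(\phi)^2\Big)^{1/2}.
\]
The rule first requires that player $i$ have an answer $y_j^i$ to every query $j\le J_t$. In that case, let $\bar\theta^i$ minimize $\max_{j\le J_t}|\ip{v_j}\phi-y^i_j|$ over $\|\phi\|\le1$. The rule holds if
\begin{equation}\label{eq:stop}
\kappa_j(t;\bar\theta^i)\ge(2\Lambda+2)D\qquad\text{for every pending }j.
\end{equation}

We can now state the main result. All proofs are in the supplementary material.

\begin{theorem}\label{thm:main}
In Problem C, for every $\theta$ and every fixed sequence of contexts, \texttt{LinUCB-Vote} satisfies
\[
\sum_{t=1}^T\Delta_t^2\le Cd^2\Lambda^{16}
\]
with probability at least $1-\delta$, where $C$ is an absolute constant. In particular, with $\delta=1/T$,
\[
R_T=O\big(d\sqrt T\,\log^8(2mdT)\big).
\]
\end{theorem}

In the model of \cite{cl}, the contexts themselves can supply the seed, and the dependence on $T$ improves as well.

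\begin{theorem}\label{thm:iid}
Suppose that $\theta\ne0$ and that the vectors $x_{t,a}$ are i.i.d.\ with a density at most $M$ on the unit ball. Then a deterministic strategy for Problem C has $R_T=O(\log^{16}(2T))$. The implied constant depends on $m,K,d,M$ and $\|\theta\|$.
\end{theorem}

Finally, the single-player lower bound shows that Theorem~\ref{thm:main} and the leading term of Proposition~\ref{prop:B} are tight up to logarithmic factors.

\begin{proposition}\label{prop:lower}
Let $K\ge2^d$, $T\ge d^2$ and $m\ge1$. Every strategy, with or without a seed, has $R_T=\Omega(d\sqrt T)$ on some instance of Problem C. For Problem B the same holds with $\Omega(d\sqrt{T/m})$.
\end{proposition}

\section{Conclusions and Future Work}

A team with private rewards and hidden actions can match the regret of a single linear bandit learner up to logarithmic factors, with no distributional assumption on the contexts. The constants and logarithmic powers in our bounds are large, and we make no claim of practical efficiency. We leave open whether Theorem~\ref{thm:main} holds without a seed, or against contexts that react to the players' actions. The optimal rate for $K$ much smaller than $2^d$ is also open.

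\section{Supplementary Material}

Call an event \emph{negligible} if its probability is at most $(md\Lambda)^{C_1}e^{-\Lambda/18}$, for an absolute constant $C_1$ that does not depend on $C_0$. All unions of negligible events below have polynomially many terms in $m,d,\Lambda$, and so are negligible. For $C_0$ large, their total probability is at most $\delta$.

\subsection{Concentration Lemmas}

If $\omega$ is a fixed unit vector and $\eta$ has independent centered $1$-sub-Gaussian coordinates, then
\begin{equation}\label{eq:sg}
\Pr\big(|\ip\omega\eta|>\sqrt\Lambda\big)\le2e^{-\Lambda/2}.
\end{equation}

\begin{lemma}\label{lem:sample}
Let $\xi_1,\dots,\xi_T$ be an adapted sequence in the unit ball of $\mathbb R^d$, and let $\E_{t-1}$ denote conditional expectation given the past. Outside a negligible event, for all intervals $\mathcal I\subseteq[T]$ and all $e\in\mathbb R^d$,
\[
\sum_{t\in\mathcal I}\E_{t-1}\ip e{\xi_t}^2\le2\sum_{t\in\mathcal I}\ip e{\xi_t}^2+d\Lambda\|e\|^2 .
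\]
\end{lemma}
\begin{proof}
Fix $\mathcal I$ and a unit vector $e$, and put $W_t=\ip e{\xi_t}^2\in[0,1]$. Then $\E_{t-1}\exp(-W_t)\le1-\frac12\E_{t-1}W_t\le\exp(-\frac12\E_{t-1}W_t)$. By Markov's inequality, $F(e)=\sum_{\mathcal I}(\E_{t-1}W_t-2W_t)$ exceeds $d\Lambda/2$ with probability at most $\exp(-d\Lambda/4)$. A union bound over all intervals and a $1/T$-net of the sphere gives failure probability at most $T^2(3T)^d\exp(-d\Lambda/4)\le\exp(-\Lambda/8)$. Since $F$ is $6T$-Lipschitz on the sphere, we otherwise have $F\le d\Lambda/2+6\le d\Lambda$ on the whole sphere.
\end{proof}

The nominal context is chosen before the label. Taking $\xi_t=x_t\mathbf 1\{t\text{ has label }h\}$ therefore gives, outside a negligible event, for all labels $h$, intervals $\mathcal I$ and $\|e\|\le2$,
\begin{equation}\label{eq:sample}
p\sum_{t\in\mathcal I}\ip e{x_t}^2\le2\sum_{t\in\mathcal I\text{ with label }h}\ip e{x_t}^2+4d\Lambda .
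\end{equation}

\subsection{Proofs of Main Theorems}

We analyze a \emph{refereed run}. In it, a phase ends exactly when player 1's stopping rule holds, and everyone then adopts player 1's answers and estimate. Thus the nominal actions, epochs, queries and $\bar\theta$ are common to all players by construction. We will show that, with high probability, the referee never overrules anyone. On that event the refereed run is the actual run.

The first lemma says that every player's answers are accurate, however the votes turn out.

\begin{lemma}\label{lem:acc}
Outside a negligible event, the refereed run has the following properties.
\begin{enumerate}[label=(\alph*)]
\item Every reading of every query $j$ is within $\sqrt\Lambda$ of $\ip{v_j}\theta$.
\item Every $\bar\theta^i$ computed in an epoch $n$ satisfies $\|\bar\theta^i-\theta\|_{V_n}\le\beta$.
\end{enumerate}
\end{lemma}
\begin{proof}
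(a) Fix a block by its level $s$ and index $k$. The rewards of its rounds with data label $s$ influence no decision before the block ends. We may therefore draw their noise when it ends, at which time $X$ and its singular vectors $\omega$ are determined. Now apply \eqref{eq:sg} and a union bound.

(b) Assume (a) and \eqref{eq:sample}, and put $e=\bar\theta^i-\theta$. An answer is within $5\sqrt\Lambda$ of a reading, hence within $6\sqrt\Lambda$ of $\ip{v_j}\theta$. Since $\theta$ is feasible in the definition of $\bar\theta^i$, we get $|\ip{v_j}e|\le12\sqrt\Lambda$ for all queries issued so far.

For a block that ended before epoch $n$, expand $Xe$ in the left singular vectors. As the matrices $V_n$ increase, this gives
\[
\|Xe\|^2\le\sum_{j\text{ issued by the block}}\ip{v_j}e^2+\varepsilon\|e\|_{V_n}^2 .
\]
By the binary expansion of $n-1$, the epochs $1,\dots,n-1$ split into at most $\Lambda$ blocks. Apply \eqref{eq:sample} to each with its own data label, and sum:
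\[
p\big(\|e\|_{V_n}^2-4\big)\le288\Lambda J_T+2\Lambda\varepsilon\|e\|_{V_n}^2+4d\Lambda^2 .
\]
Using $2\Lambda\varepsilon=p/2$, $1/p\le3\Lambda^2$ and \eqref{eq:J}, we obtain $\|e\|_{V_n}^2\le8+6\Lambda^2(7200d\Lambda^6+4d\Lambda^2)\le\beta^2$.
\end{proof}

We record two deterministic facts. In a talk round $u$ the nominal action has the largest width. So if $u$ lies in epoch $n$ or earlier,
\begin{equation}\label{eq:width}
|\ip ze|\le2\rho_u\|e\|_{V_n}\quad(z\in Z_u),\qquad|g_u(\phi)-g_u|\le2\rho_u\|\phi-\theta\|_{V_n}.
\end{equation}
Next, every epoch after the first issues a query. So $q_{u,j}\le1/k$ in the $k$th epoch counted from $t_j$, and \eqref{eq:epochs} and \eqref{eq:J} give
\begin{equation}\label{eq:harm}
\sum_{u\ge t_j}q_{u,j}\rho_u^2\le2\Lambda .
\end{equation}
This bound keeps the players' clocks close, however long a vote lasts.

\begin{lemma}\label{lem:vote}
Condition on the history before a phase, and suppose $\theta\in\Theta$. Extend the phase to round $T$ by ignoring the stopping rule. Outside a conditionally negligible event, the following holds for every query $j$ issued in the extended phase and every round $t$. If $\kappa_j(t;\theta)\ge(2\Lambda+1)D$, then all players have all their votes on $j$ at the start of round $t$. Moreover, their final votes coincide and equal some player's first vote.
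\end{lemma}
\begin{proof}
In the extended phase, the nominal contexts and the epochs are deterministic. The query vectors, assignments and pairs depend only on public draws.

\emph{Step 1: the detectors' estimates are accurate.}
Fix $i,\ell,c$ and an epoch $n$, and condition on the labels. The regression defining $\hat\theta$ then has a fixed design matrix $X$ and independent noise $\eta$. Apply \eqref{eq:sg} to an orthonormal basis of the column space of $X$. Outside a negligible event, the projection of $\eta$ on that space has norm at most $\sqrt{d\Lambda}$.

Put $e=\hat\theta-\theta$. Since $\theta\in\Theta$, optimality of $\hat\theta$ gives $\|Xe\|^2\le2\ip\eta{Xe}$, and so $\|Xe\|^2\le4d\Lambda$. Also $\|e\|_{V_{n_0}}\le4\beta$. By \eqref{eq:sample}, applied to the extended phase,
\[
\|e\|_{V_n}^2\le16\beta^2+12d\Lambda/p\le25\beta^2 .
\]
By \eqref{eq:width} and the definition of $\gamma_t$, it follows that outside a negligible event, for all detectors and rounds,
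\begin{equation}\label{eq:gamma}
0\le g_t-\gamma_t\le20\beta\rho_t,\qquad\gamma_t\ip{z_t}\theta\ge\gamma_t^2 .
\end{equation}

\emph{Step 2: the stages occur in order.}
Assume \eqref{eq:gamma}. The triangle inequality and \eqref{eq:harm} show that every detector satisfies
\[
0\le\kappa_j(t;\theta)-\hat\kappa_j(t)\le20\beta\sqrt{2\Lambda}\le D .
\]
If $t$ lies in any window of stage $\ell$ for $j$, then all clocks for $j$ are at least $(2\ell-2)D$. So all detectors of earlier stages have closed, and every player already has its vote $b_\ell$. Likewise, $\kappa_j(t;\theta)\ge(2\Lambda+1)D$ implies that all detectors for $j$ have closed. Finally, $\hat\kappa_j^2$ grows by at most $4$ per round, so every closed detector has
\begin{equation}\label{eq:mass}
\sum_{t\in\text{window}}q_{t,j}\gamma_t^2\ge(4\ell-1)D^2-4\ge2D^2 .
\end{equation}

\emph{Step 3: unanimity is preserved.}
Fix a detector $(i,j,\ell,c)$ and $b\in\{\pm1\}$. Call round $t$ \emph{active} if it lies in the window and $\gamma_t\ip{z_t}\theta\ge\gamma_t^2$. This property, like $z_t$ and $\gamma_t$, is determined before the label of round $t$ is drawn. Put $w_t=z_t^\top\Sigma_t^\dagger\zeta_t$ and $\mu_t=\ip{x_{t,a_t^b}}\theta$. Define
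\[
U_t=b\,\gamma_tw_t\big(\mu_t+\eta^i_{t,a_t^b}\big)
\]
if $t$ is active, has signal label $(\ell,c)$ and is assigned to $j$. Otherwise put $U_t=0$. An active round has this label and assignment with probability $pq_{t,j}/\Lambda$.

We have $x_{t,a_t^b}=\frac12(x_{t,a_t^{+1}}+x_{t,a_t^{-1}})+\frac b2\zeta_t$. Swapping the pair fixes the first term and negates $w_t$. Together with \eqref{eq:kw}, this gives
\[
\E_{\pi_t}[bw_t\mu_t]=\tfrac12\ip{z_t}\theta,\qquad\E_{\pi_t}w_t^2\le d,\qquad|w_t|\le d .
\]
Let $\alpha=1/(8d)$ and $\psi=\alpha\gamma_tw_t$, so that $|\psi|\le1/4$. Consider an active round with the above label and assignment. Averaging $\exp(-\alpha U_t)$ over the noise gives at most
\[
\exp(-b\psi\mu_t+\psi^2/2)\le1-b\psi\mu_t+2\psi^2,
\]
because $|\mu_t|\le1$ and $\exp(x)\le1+x+x^2$ for $|x|\le1$. Averaging over the pair then gives at most $1-\alpha\gamma_t^2/2+2\alpha^2d\gamma_t^2=1-\gamma_t^2/(32d)$. Hence
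\[
\exp\Big(-\alpha\sum_{u\le t}U_u+\frac p{32d\Lambda}\sum_{u\le t\text{ active}}q_{u,j}\gamma_u^2\Big)
\]
is a supermartingale. Outside a negligible event, its final value is below $\exp(\Lambda)$ for all detectors and both signs $b$.

Now assume also \eqref{eq:gamma}. Suppose that all votes $b_\ell$ on $j$ equal $b$ and that the detector closes. Every round of its window is active, and by Step 2 the joint action in each round of \eqref{eq:Y} is $a_t^b$. Thus $\sum_tU_t=bY$, and \eqref{eq:mass} gives
\[
\alpha bY>\frac{pD^2}{16d\Lambda}-\Lambda>0 .
\]
So every closed detector of stage $\ell$ outputs $b$, and every vote $b_{\ell+1}$ on $j$ equals $b$.

\emph{Step 4: unanimity is reached.}
In this step we do not condition on the events of Steps 1--3. Let $\mathcal G_\ell$ be generated by the history before the phase, all public draws except the thresholds of stages $\ge\ell$, and the noise in all rounds having a data label or a label of stage $<\ell$. By induction on $\ell$, the votes $b_\ell$ and the times at which they become available are $\mathcal G_\ell$-measurable. Hence so are the joint actions in all rounds with a label of stage $\ell$.

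Fix $j$ and $\ell$. Let $o_c^i$ be the output of detector $(i,j,\ell,c)$, taken to be $-1$ if it never closes. Given $\mathcal G_\ell$, this is a function of player $i$'s noise in the rounds with training or signal label $(\ell,c)$. The function is the same for all $i$. Therefore the $o_c^i$ are conditionally independent, and the conditional law of $o_c^i$ does not depend on $i$. In particular, the averages $F^i=\Lambda^{-1}\sum_co_c^i$ have a common conditional mean $f_{j,\ell}$, whatever mixtures of actions were played. By Hoeffding's inequality,
\[
\Pr\big(|F^i-f_{j,\ell}|\ge1/3\text{ for some }i\big)\le2m\exp(-\Lambda/18).
\]

Call stage $\ell$ \emph{decisive} if $|\tau_{j,\ell}-f_{j,\ell}|\ge1/3$. This event belongs to $\mathcal G_{\ell+1}$ and has probability at least $1/2$ given $\mathcal G_\ell$. So, except with probability $2^{-\Lambda}$, some stage is decisive. Outside a negligible event, every query thus has a stage at which all $F^i$ lie strictly on the same side of the threshold.

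To conclude, exclude all the negligible events above and suppose $\kappa_j(t;\theta)\ge(2\Lambda+1)D$. All votes on $j$ exist by Step 2. They are unanimous after a decisive stage, and remain so by Step 3. If the first votes were unanimous, Step 3 shows that the final vote equals them. If they were not, both signs occur among the first votes.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:main}}]
Work in the refereed run, on the event of Lemma~\ref{lem:acc}. In every play round of an epoch $n$ we have $\|\bar\theta-\theta\|_{V_n}\le\beta$; for $n=1$ this holds because $\|\theta\|\le1$. Each phase follows a play round of the preceding epoch, so \eqref{eq:epochs} gives $\theta\in\Theta$. There are at most $d\Lambda$ phases, and each agrees with its extension until it ends. Hence, with probability at least $1-\delta$, the conclusion of Lemma~\ref{lem:acc} holds and that of Lemma~\ref{lem:vote} holds in every phase. Assume this from now on.

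\emph{The players stop together.}
By Lemma~\ref{lem:acc}(b), \eqref{eq:width} and \eqref{eq:harm}, whenever $\bar\theta^i$ is computed and $j$ is pending,
\begin{equation}\label{eq:clock}
|\kappa_j(t;\bar\theta^i)-\kappa_j(t;\theta)|\le2\beta\sqrt{2\Lambda}\le D .
\end{equation}
Suppose the stopping rule holds for some player in round $t$. Then $\kappa_j(t;\theta)\ge(2\Lambda+1)D$ for every pending $j$. By Lemma~\ref{lem:vote}, all players have the same final vote on $j$. This vote is the color of a grid point $y$ within $\frac52\sqrt\Lambda$ of some player's reading. By Lemma~\ref{lem:acc}(a), $y$ is within $\frac92\sqrt\Lambda$ of every player's reading. Points of one color are $10\sqrt\Lambda$ apart, so every player answers $y$.

The answers from earlier phases are already common. Thus all $\bar\theta^i$ coincide, and \eqref{eq:stop} holds for all players in round $t$. The referee never overrules anyone, so the refereed run is the actual run.

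\emph{Talk rounds.}
Put $B=(2\Lambda+3)^2D^2$. In every talk round $t$, some pending $j$ has $\kappa_j(t;\theta)^2<B$. Otherwise Lemma~\ref{lem:vote} would supply all answers, and \eqref{eq:clock} would imply \eqref{eq:stop}. Since $q_{u,j}\ge1/(J_t-j+1)$ for $t_j\le u\le t$, this query satisfies
\[
\sum_{u=t_j}^tg_u^2\le(B+4)(J_t-j+1).
\]
Apply this to the last talk round $t$, and charge the interval $[t_j,t]$ to the queries $j,\dots,J_t$. Repeat with the last talk round $t'<t_j$, and so on. The intervals cover all talk rounds. No query is charged twice, because $J_{t'}<j$. Therefore
\begin{equation}\label{eq:talk}
\sum_{t\text{ talk}}\Delta_t^2\le\sum_{t\text{ talk}}g_t^2\le(B+4)J_T=O(d\Lambda^{11}\cdot d\Lambda^5).
\end{equation}

\emph{Play rounds.}
By \eqref{eq:epochs} and \eqref{eq:ucb}, $\sum_{t\text{ play}}\Delta_t^2\le8\beta^2d\Lambda=O(d^2\Lambda^9)$. Adding \eqref{eq:talk} proves the first claim. The Cauchy--Schwarz inequality gives $R_T\le\sqrt{CT}\,d\Lambda^8+2\delta T$, which proves the second.
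\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:iid}}]
Here implied constants may depend on $m,K,d,M,\|\theta\|$. A Euclidean unit ball has volume less than $6$ in every dimension. So for each unit vector $e$, the variable $\ip e{x_{t,a}}$ has density at most $M'=6M$.

First allow a seed, and take $\delta=1/T$. The preceding proof applies conditionally on the contexts. It suffices to bound the regret of the refereed run, since events of probability $O(1/T)$ contribute $O(1)$.

Whether $t$ is a talk round is decided before its contexts are drawn. By \eqref{eq:talk},
\[
\E[g_1^2]\cdot\E[\#\text{talk rounds}]=\E\sum_{t\text{ talk}}g_t^2=O(\Lambda^{16}).
\]
The density bound gives $\Pr(g_1\le x)\le2M'x/\|\theta\|$, so $\E g_1^2$ is bounded below. Talk rounds thus cost $O(\Lambda^{16})$.

For a unit vector $e$, with probability at least $1/2$ all contexts of a round satisfy $|\ip e{x_{t,a}}|\ge1/(4M'K^m)$. Hence $\E_{t-1}\ip e{x_t}^2\ge c_0$ for a constant $c_0>0$, where the past now excludes the contexts of round $t$. Apply Lemma~\ref{lem:sample} with $\xi_t=x_t$ and use \eqref{eq:epochs}. For $t$ in epoch $n$ this gives $c_0tI\preceq3d\Lambda V_n$. By \eqref{eq:ucb}, a play round then has
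\[
\Delta_t\le\epsilon_t:=2\beta\sqrt{3d\Lambda/(c_0t)}.
\]
Its regret is zero unless two joint actions have means within $\epsilon_t$ of each other, which has probability at most $K^{2m}M'\epsilon_t/\|\theta\|$. So play rounds cost $O(\sum_t\epsilon_t^2)=O(\Lambda^{10})$.

It remains to remove the seed. The algorithm makes a bounded number of draws from finite sets of bounded size. So $k$ uniform bits simulate it within total variation $1/T$, for some $k=k(m,K,d,T)\ge2\log_2T$. Play a fixed joint action in rounds 1 and 2. In each of them, map the first coordinate of its context from $[-1,1]$ affinely to $[0,1]$ and keep $2k$ binary digits. This gives independent elements $\chi_1,\chi_2$ of the field with $4^k$ elements, known to all players, with point masses at most $2M'4^{-k}$.

Every nonzero parity of the bits of $\chi_1\chi_2$ is a nondegenerate bilinear form over $\mathbb F_2$. Its sign matrix is a Hadamard matrix, of operator norm $2^k$. Its bias is therefore at most $2^k\cdot2M'4^{-k}$. By Parseval's identity and the Cauchy--Schwarz inequality, the first $k$ bits of $\chi_1\chi_2$ are within total variation $M'2^{-k/2}\le M'/T$ of uniform. They are independent of later rounds. Using them as the seed from round 3 on adds $O(1)$ regret.
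\end{proof}

\begin{proof}[\textbf{Proof of Proposition~\ref{prop:B}}]
Run LinUCB in epochs with $I/m$ in place of $I$, initial estimate $0$, and radius $\beta'=3\sqrt{d\Lambda/m}$. There are at most $1+d\log_2(1+mT)\le d\Lambda$ epochs. After each one, player $i$ takes the sum of $x_tr_t^i$ over all LinUCB rounds so far. It clips each coordinate to magnitude $T(1+\sqrt\Lambda)$ and rounds it to precision $1/(md)$. All players simultaneously spell out the results using two of their actions, in $O(d\Lambda)$ rounds that belong to no epoch. They set $\bar\theta$ to $V_n^{-1}$ times the average of these vectors.

With probability at least $1-\delta$ no clipping occurs, and rounding changes $\bar\theta$ by at most $m^{-1/2}$ in $V_n$-norm. By \cite[Theorem 2]{aps}, ridge regression with regularizer $\lambda$, regularized Gram matrix $V$ and conditionally $\sigma$-sub-Gaussian noise has, with probability at least $1-\delta$ and at all times, $V$-norm error at most
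\[
\sigma\sqrt{2\log(1/\delta)+\log(\det V/\lambda^d)}+\sqrt\lambda\,\|\theta\|.
\]
Here $\sigma^2=\lambda=1/m$, so $\|\bar\theta-\theta\|_{V_n}\le\beta'$. Omitting the last round of each epoch, we have $\sum_t\rho_t^2\le d\Lambda$. By \eqref{eq:ucb}, the rounds in this sum cost at most $2\beta'\sqrt{d\Lambda T}$. The other $O(d^2\Lambda^2)$ rounds cost at most $2$ each.
\end{proof}

\begin{proof}[\textbf{Proof of Proposition~\ref{prop:lower}}]
Theorem 24.1 of \cite{ls} states that, with action set $[-1,1]^d$ and standard Gaussian noise, every policy has regret at least $e^{-2}d\sqrt T/8$ for some $\theta\in\{\pm T^{-1/2}\}^d$. This applies in particular to policies that play only vertices. Divide the actions by $\sqrt d$ and multiply $\theta$ by $\sqrt d$. Both then have norm at most $1$, since $T\ge d^2$.

Let the context depend only on player 1's action and range over all $2^d$ vertices. In Problem C, player 1 learns nothing from the others, and the seed is just internal randomness. The first bound follows.

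In Problem B, give all rewards to one central learner. Their average has noise variance $1/m$. Their deviations from the average are independent of it and have a known law, so the learner could simulate them. Scaling $\theta$ by $m^{-1/2}$ gives the second bound.
\end{proof}

\end{document}
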